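# CLoVE Revisited: One-Shot Cluster Recovery through Gaussian Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the one-shot cluster recovery theorem for *CLoVE*, a Clustered Federated Learning (CFL) algorithm of Bhatia et al. that groups clients by their vectors of model losses. The original argument bounds the spectral norm of a random matrix and then invokes the Kumar–Kannan theorem. We need neither step. One application of Gaussian concentration confines each cluster to a small ball, and k-means separates the balls in its first assignment step. The printed theorem constrains only the total number of samples, and we show that in this form it is false. We supply the missing per-client condition and prove that, for orthonormal models at unit separation, it is optimal in the worst case up to a constant. For proximal and for random orthonormal models, we also prove recovery with a per-client sample size that does not depend on the dimension. Exponential convergence, down to an unavoidable noise level, follows from the same inequality.

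## 1 Introduction

In federated learning, a server trains models on data that stays with its clients (McMahan et al., 2017). One model serves the clients poorly when their distributions differ. *Clustered Federated Learning* treats the case where they form $K$ hidden groups, and asks for the groups together with one model per group.

A natural rule, used by *IFCA* (Ghosh et al., 2020), sends each client to the model on which its loss is smallest. Its guarantees require good initial models. Bhatia et al. (2026), cited below as [B], instead cluster the clients' whole loss vectors. Their main result, [B, Theorem 4.1], concerns mixed linear regression. It asserts that k-means on the square roots of the losses, from suitable initial centers, finds the true clusters in one round. The models may be close to optimal, or they may simply form an orthonormal basis.

The argument in [B] passes through chi-squared tails, directional variances, a spectral norm bound for random matrices (Dasgupta et al., 2007), and the theorem of Kumar and Kannan (2010). It also has gaps, and the statement needs a correction. Every client must be classified from its own data, so having many clients cannot make up for having few samples at each.

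In this paper, we prove the corrected theorem from one observation: the distance from a client's square root loss vector to its population value is a Lipschitz function of a Gaussian matrix. The only outside result that we use, beyond elementary probability, is the Gaussian concentration inequality.

We make the following **contributions**:

- **A short proof of cluster recovery.** Theorem 1 follows from two brief lemmas. Its initial centers are computed from the data. It needs no balance between cluster sizes, and its failure probability has no $1/\mathrm{polylog}(M)$ term.
- **Recovery with few samples.** The argument in [B] tacitly requires a squared-logarithmic number of samples per client. Theorem 2 proves recovery at that sample size for proximal and for random orthonormal models.
- **Necessity of the correction.** Proposition 3 disproves the printed statement. For arbitrary orthonormal models, it shows that no method improves on the sample size of Theorem 1 at unit separation by more than a constant.
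- **Convergence.** Theorem 4 gives the companion result [B, Theorem 4.2], with the noise term that it requires.

## 2 Related Work

Several CFL methods have guarantees that do not require a good initialization. Dennis et al. (2021) cluster the raw data in one round. Kong et al. (2020) and Su et al. (2022) obtain rough regression models from a few data-rich clients and then classify the others. Sinha and Chatterjee (2026) study how smallest-loss assignment collapses from a bad start and how it can recover. These works analyze other algorithms, and we know of no proof of the *CLoVE* theorem besides the one in [B].

Clustering a mixture by concentration of distances goes back to Dasgupta (1999) and Arora and Kannan (2001). Farthest-first seeding is due to Gonzalez (1985), and Dasgupta and Schulman (2007) used it for mixtures. Our geometric step is this standard argument. Testing a point only along the line between two centers, as we do for Theorem 2, appears in Kumar and Kannan (2010).

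Other ingredients are also borrowed, and we reprove each of them. The separation of the centers is the computation of [B, Lemmas A.1 and A.2]. Theorem 2(i) is the *IFCA* rule written as a k-means step. Our decomposition of the gradient update follows Ghosh et al. (2020) and [B]. The comparison of two vectors of equal length in Lemma 7 is due to Schechtman (2006); see also Liaw et al. (2017). The lower bounds use Le Cam's testing method (see Tsybakov, 2009). What we add is the direct treatment of the loss vector, the reflection argument in Lemma 7, and the hard instance.

## 3 Federated Clustering from Loss Vectors

There are $M$ clients in $K\ge2$ nonempty clusters. We study the version of *CLoVE* analyzed in [B], with known $K$, full participation and gradient averaging. In each round the server holds models $\boldsymbol\theta=[\theta_1,\dots,\theta_N]$ and proceeds as follows.

1. Client $i$ evaluates its empirical loss $\mathcal L^i$ on every model. It reports the *square root loss vector* (SLV)
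$$a^i=\Big(\sqrt{\mathcal L^i(\theta_1)},\dots,\sqrt{\mathcal L^i(\theta_N)}\Big).$$
2. The server divides the SLVs into $K$ groups by k-means.
3. It matches the groups to distinct models so as to minimize the total loss. Unmatched models are dropped.
4. Each matched model takes a gradient step of size $\eta$ on the pooled empirical loss of its group.

Here k-means is Lloyd's iteration. An *assignment step* sends each point to its nearest center, and each center then moves to the mean of its points. *Farthest-first seeding* starts from any SLV and repeatedly adds the SLV farthest from the set already chosen, until there are $K$ centers.

## 4 Theoretical analysis of *CLoVE*

This section states the results, and Appendix A proves them. A sample from cluster $k$ is a pair $(x,y)$ with $y=\langle\theta_k^*,x\rangle+\epsilon$, where $x\sim\mathcal N(0,I_d)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$ are independent. The empirical loss is the mean squared residual.

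**Assumptions:** 1) The optimal models $\theta_k^*$ are unit vectors with minimum pairwise distance $\Delta>0$. 2) Each of the $m_k$ clients of cluster $k$ draws $n_k$ fresh independent samples per round. 3) $\sigma\le\Delta/4$.

All three are assumed in [B]. They imply $\Delta\le2$ and $\sigma\le1/2$. Fix $\delta\in(0,1)$ and put
$$n=\min_k n_k,\qquad L=\log(eMK/\delta).$$

A collection $\boldsymbol\theta$ is *orthonormal* if it is an orthonormal basis of $\mathbb R^d$, so that $N=d$. It is *$\Delta$-proximal* if $N=K$ and $\|\theta_k-\theta_k^*\|\le\Delta/4$ for every $k$. The *population center* $c_k\in\mathbb R^N$ lists the square roots of the population losses:
$$c_{kj}=\sqrt{\|\theta_j-\theta_k^*\|^2+\sigma^2}.$$

Our main result is the corrected form of [B, Theorem 4.1]. We have not optimized the constants.

**Theorem 1.** *Let $\boldsymbol\theta$ be orthonormal or $\Delta$-proximal, and let $n\ge4000\,NL/\Delta^2$. With probability at least $1-\delta$, k-means on the SLVs with farthest-first seeding finds the true clusters in its first assignment step and never changes them. The same holds for any initial centers $z_k$ with $\|z_k-c_k\|\le\Delta/10$.*

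The population centers are at least $\Delta/\sqrt5$ apart (Lemma 5), and every SLV is within $\Delta/10$ of its own center (Lemma 6). The triangle inequality finishes the proof.

The factor $N$ can be removed for the collections that arise when *CLoVE* starts from a random basis. For an orthonormal collection, define
$$\beta=\max_{k\ne l}\frac{|\langle\theta_k^*-\theta_l^*,\ \theta_1+\dots+\theta_d\rangle|}{\|\theta_k^*-\theta_l^*\|}\le\sqrt d .$$

**Theorem 2.** *In each case below, one assignment step from the given centers finds the true clusters with probability at least $1-\delta$.*

*(i) $\boldsymbol\theta$ is $\Delta$-proximal, $n\ge36L$, and the centers are the negated standard basis vectors $-e_1,\dots,-e_K$.*

*(ii) $\boldsymbol\theta$ is orthonormal, $n\ge4000(1+\beta^2)L/\Delta^2$, and the centers are $c_1,\dots,c_K$.*

*A uniformly random orthonormal basis has $\beta^2\le2\log(K^2/\delta)$ with probability at least $1-\delta$.*

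Thus $O(\log^2(NM/\delta)/\Delta^2)$ samples per client suffice for proximal and for random orthonormal models. Part (ii) shows that suitable centers exist, which is what [B, Theorem 4.1] asserts. Unlike Theorem 1, it does not compute them. Theorem 2 also makes no claim about later Lloyd iterations.

The sample size condition printed in [B, Theorem A.9] is $dK^4\,\mathrm{polylog}(M)=o(nM)$. The next result explains why we have replaced it.

**Proposition 3.** *Let $K=2$, $n_1=n_2=n$ and $\delta\le1/2$, and let $M\ge4$ be even. Suppose that a procedure, given the SLVs and all the $\theta_j$ and $\theta_k^*$, recovers every equal split of the clients with probability at least $1-\delta$.*

*(i) For each orthonormal collection with $d\ge32$, there are optimal models with $\Delta=1$ for which this forces*
$$n\ge\frac d{32}\log\frac{M-2}{16\delta}.$$

*(ii) For every collection, all optimal models and $\sigma>0$, it forces*
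$$2n\log\Big(1+\frac{\Delta^2}{4\sigma^2}\Big)\ge\log\frac{M-2}{16\delta}.$$

Take $M=d^2$, $n=d$ and any small $\sigma$ in (i). As $d$ grows, every hypothesis of [B] holds, yet no procedure can guarantee success with probability $1/2$. So the printed theorem is false. Up to constants, (i) matches Theorem 1 for orthonormal models at $\Delta=1$, and (ii) matches Theorem 2(i) at any fixed ratio $\Delta/\sigma$.

Finally, we turn to convergence. Put
$$\tau=\frac{\sqrt d+2\sqrt{\log(eKd/\delta)}}{\sqrt{\min_k n_km_k}}.$$

**Theorem 4.** *Let $K\le d$, $\tau\le\Delta/120$ and $\frac12(1-\frac\Delta{12})\le\eta\le\frac12$. Start CLoVE from an orthonormal collection. In each round, cluster as in Theorem 1 or Theorem 2, with $n$ satisfying the corresponding bound. With probability at least $1-4T\delta$, the first $T$ clusterings are all correct and the resulting models, suitably numbered, satisfy*
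$$\|\theta_k^{(T)}-\theta_k^*\|\le\frac{\Delta}{4^T}+4\sigma\tau\qquad\text{for every }k.$$

For $\sigma=0$ this is the bound of [B, Theorem 4.2]. For $\sigma>0$, no algorithm has an error that decays exponentially forever (Remark 10).

## 5 Conclusion

Cluster recovery in *CLoVE* follows from a concentration bound for a single client, with no spectral analysis. The relevant sample size is the number of samples per client. At constant separation, order $d\log M$ is necessary and sufficient for a worst-case orthonormal basis, while a random basis removes the dependence on $d$. We leave open how to compute suitable centers at the sample size of Theorem 2(ii).

## Impact Statement

This work analyzes an existing algorithm. It introduces no new data or system.

## A Theoretical analysis

### A.1 Background

Call a random variable $Z$ *$\lambda$-sub-Gaussian* if $\mathbb E e^{t(Z-\mathbb EZ)}\le e^{t^2\lambda^2/2}$ for all real $t$.

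**Gaussian concentration** (Boucheron et al., 2013, Theorem 5.5). *A function of a standard Gaussian vector that is $\lambda$-Lipschitz in the Euclidean norm is $\lambda$-sub-Gaussian.*

By Chernoff's bound, a $\lambda$-sub-Gaussian $Z$ exceeds $\mathbb EZ+\lambda\sqrt{2\log(1/p)}$ with probability at most $p$. Since $\sqrt2+\sqrt{2x}\le2\sqrt{1+x}$,
$$\mathbb EZ\le\sqrt2\,\lambda\quad\Longrightarrow\quad\mathbb P\Big[Z>2\lambda\sqrt{\log(e/p)}\Big]\le p.\tag{1}$$

Take $s$ samples from cluster $k$, and write each noise term as $\sigma\epsilon'$ with $\epsilon'$ standard normal. The rows $(x,\epsilon')$ form an $s\times(d+1)$ standard Gaussian matrix $G$. Put $R(w)=\|Gw\|/\sqrt s$. For a client of cluster $k$ we have $s=n_k$, and its SLV $a$ satisfies
$$a_j=R(w_j),\qquad c_{kj}=\|w_j\|,\qquad\text{where } w_j=(\theta_k^*-\theta_j,\ \sigma).$$

For a unit vector $w$, the variable $R(w)^2$ has mean $1$ and variance $2/s$, and $|R(w)-1|\le|R(w)^2-1|$. By scaling, every $w$ satisfies
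$$\mathbb E\,(R(w)-\|w\|)^2\le2\|w\|^2/s.\tag{2}$$

### A.2 Results

#### Cluster recovery

We first separate the population centers.

**Lemma 5.** *For an orthonormal or $\Delta$-proximal collection, $\|c_k\|^2\le7N$, and $\|c_k-c_l\|\ge\Delta/\sqrt5$ whenever $k\ne l$.*

*Proof.* Every model has norm at most $3/2$, so $c_{kj}^2\le(5/2)^2+1/4<7$.

In the orthonormal case, $c_{kj}^2=2+\sigma^2-2\langle\theta_j,\theta_k^*\rangle\le5$. Hence
$$2|\langle\theta_j,\theta_k^*-\theta_l^*\rangle|=|c_{kj}^2-c_{lj}^2|\le2\sqrt5\,|c_{kj}-c_{lj}|.$$
Squaring and summing over $j$ gives
$$\|c_k-c_l\|\ge\|\theta_k^*-\theta_l^*\|/\sqrt5.\tag{3}$$

In the proximal case, $\sigma\le\Delta/4$ and the triangle inequality give
$$c_{kk}\le\sqrt2\,\Delta/4,\qquad c_{kl}\ge3\Delta/4\quad(l\ne k).\tag{4}$$
So coordinates $k$ and $l$ of $c_k-c_l$ both exceed $\Delta/3$ in absolute value, and $\sqrt2/3>1/\sqrt5$. ∎

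Next, we show that an SLV is close to its center.

**Lemma 6.** *Fix any vectors $w_1,\dots,w_N$, and let $a=(R(w_j))_j$ and $c=(\|w_j\|)_j$. With probability at least $1-p$,*
$$\|a-c\|\le2\|c\|\sqrt{\log(e/p)/s}.$$

*Proof.* Adding a matrix $H$ to $G$ changes $a_j$ by at most $\|H\|_F\|w_j\|/\sqrt s$. So $\|a-c\|$ is a $\lambda$-Lipschitz function of $G$, with $\lambda=\|c\|/\sqrt s$. By (2), its second moment is at most $2\lambda^2$, so its mean is at most $\sqrt2\lambda$. Apply (1). ∎

**Proof of Theorem 1.** Apply Lemma 6 to each client with $p=\delta/M$, and note that $2\sqrt{7NL/n}\le\Delta/10$. With probability at least $1-\delta$, for every $k$, all SLVs of cluster $k$ lie in the closed ball $B_k$ of radius $\Delta/10$ about $c_k$.

Two points in the same ball are at most $\Delta/5$ apart. By Lemma 5, two points in different balls are at least $\Delta/\sqrt5-\Delta/5>\Delta/5$ apart.

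As long as some ball has no seed, the SLV farthest from the seeds therefore lies in a ball with no seed. So farthest-first seeding puts one center in each ball. Whenever each ball holds one center, every SLV is nearest to the center in its own ball, and the assignment is correct. The balls are convex, so the updated centers again lie one in each ball. ∎

#### Recovery with few samples

For orthonormal models, an SLV is typically at distance of order $\sqrt{d/n}$ from its center. The next lemma shows that it fluctuates only by $O(1/\sqrt n)$ in each direction orthogonal to that center. We use the fact that sub-Gaussian parameters add under sums, even of dependent variables, by Hölder's inequality.

**Lemma 7.** *Let $\boldsymbol\theta$ be orthonormal, and let $a$ be an SLV from cluster $k$. For each $v\in\mathbb R^d$, the variable $\langle v,a\rangle$ is $\lambda$-sub-Gaussian with*
$$\lambda=\big(6\|v\|+|\langle v,c_k\rangle|\big)/\sqrt n.$$

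*Proof.* View the $\theta_j$ in $\mathbb R^{d+1}$, with last coordinate zero. Put $u=(\theta_k^*,\sigma)$, so that $w_j=u-\theta_j$. Let $Q$ be the hyperplane reflection taking $e_{d+1}$ to $u/\|u\|$. The vectors $q_j=Q\theta_j$ are orthonormal and orthogonal to $u$, and
$$\sum_j\|\theta_j-q_j\|^2\le\|I-Q\|_F^2=4.$$

Each $u-q_j$ has length $\alpha=\sqrt{2+\sigma^2}$. Rescale it to $w_j'=(c_{kj}/\alpha)(u-q_j)$, which has the same length as $w_j$. The rescaling moves it by $|c_{kj}-\alpha|\le\|\theta_j-q_j\|$, so $\|w_j-w_j'\|\le2\|\theta_j-q_j\|$. With $b_j=v_jc_{kj}/\alpha$,
$$\langle v,a\rangle=\sum_jv_j\big(R(w_j)-R(w_j')\big)+\sum_jb_jR(u-q_j).$$

*The first sum.* Since $\|w_j\|=\|w_j'\|$, the Gaussian vectors $g=G(w_j+w_j')/2$ and $h=G(w_j-w_j')/2$ are independent. Given $g$, the quantity $\|g+h\|-\|g-h\|$ is an odd, 2-Lipschitz function of $h$. So $R(w_j)-R(w_j')$ has conditional mean zero and is $(\|w_j-w_j'\|/\sqrt n)$-sub-Gaussian. By Cauchy–Schwarz, the first sum has parameter $4\|v\|/\sqrt n$.

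*The second sum.* The vectors $Gq_j$ are standard Gaussian, and are independent of one another and of $Gu$. Given $Gu$, the sum is $(\|b\|/\sqrt n)$-Lipschitz in them. Its deviation from its conditional mean thus has parameter $\|b\|/\sqrt n\le2\|v\|/\sqrt n$.

The conditional mean is $(\sum_jb_j)\,\phi(Gu)/\sqrt{n_k}$, where $\phi(y)=\mathbb E\|y-Gq_1\|$ is 1-Lipschitz. It therefore has parameter $\|u\|\,|\sum_jb_j|/\sqrt n\le|\langle v,c_k\rangle|/\sqrt n$. Adding the three parameters proves the lemma. ∎

**Proof of Theorem 2.** (i) Apply Lemma 6 to each client and each single model, with $p=\delta/(MK)$. With probability at least $1-\delta$, every coordinate of every SLV has relative error at most $1/3$. By (4), a client of cluster $k$ then has
$$a_k\le\sqrt2\,\Delta/3<\Delta/2\le a_l\qquad(l\ne k).\tag{5}$$
Since $\|a+e_l\|^2=\|a\|^2+1+2a_l$, its nearest center is $-e_k$.

(ii) Fix a client of cluster $k$ and an index $l\ne k$. Put $v=c_l-c_k$ and $Z=\langle v,a-c_k\rangle$. The SLV is strictly closer to $c_k$ than to $c_l$ exactly when $Z<\|v\|^2/2$.

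Take $\lambda$ from Lemma 7. By rotation invariance and (2), $\mathbb Ea=\mu c_k$ for a scalar $\mu$ with $|\mu-1|\le\sqrt{2/n}$. Hence $\mathbb EZ\le\sqrt2\lambda$. The formula for $c_{kj}^2$ in the proof of Lemma 5 gives
$$\langle v,c_k\rangle=\frac{\|c_l\|^2-\|c_k\|^2-\|v\|^2}{2}=\Big\langle\theta_k^*-\theta_l^*,\sum_j\theta_j\Big\rangle-\frac{\|v\|^2}2 .$$
Using (3) and $\Delta\le2$, we obtain
$$\frac{\lambda\sqrt n}{\|v\|^2}\le\frac{6\sqrt5+5\beta}{\Delta}+\frac12<\frac{15+5\beta}{\Delta}\le\frac{\sqrt{250(1+\beta^2)}}{\Delta}.$$
The bound on $n$ now gives $2\lambda\sqrt L<\|v\|^2/2$. Apply (1) with $p=\delta/(MK)$, and take a union bound over the clients and $l$.

For a random basis, $U=\sum_j\theta_j$ is uniform on the sphere of radius $\sqrt d$. A standard Gaussian vector has the law of $rU$, where $r$ is independent of $U$ and $\mathbb Er^2=1$. By Jensen's inequality, the even moments of $\langle U,z\rangle$ for a unit vector $z$ are at most those of a standard normal. Its odd moments vanish, so it is 1-sub-Gaussian. A union bound over the pairs $\{k,l\}$ gives $\mathbb P[\beta>t]\le K^2e^{-t^2/2}$. ∎

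#### Necessity

The *affinity* of two densities $f_1,f_2$ is $\int\sqrt{f_1f_2}$. It multiplies over independent observations. By Cauchy–Schwarz, its square is at most $2\int\min(f_1,f_2)$. With equal priors, the least error of a test between the densities is $\frac12\int\min(f_1,f_2)$, which is therefore at least a quarter of the squared affinity.

**Proof of Proposition 3.** Suppose that an SLV is a fixed function of $n$ independent observations, whose laws in the two clusters have affinity $\rho$. Give the procedure these observations.

Arrange the clients in pairs. In each pair, put one client in each cluster, in an independent and uniformly random order. Reveal the order of the first pair. Recovering the split then determines the order of all $M/2-1$ other pairs.

Each of those orders is a test between two laws of affinity $\rho^{2n}$, so its error is at least $\rho^{4n}/4$. The posterior factorizes over the pairs. Consequently
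$$e^{-2\delta}\le1-\delta\le\big(1-\rho^{4n}/4\big)^{M/2-1}\le e^{-(M-2)\rho^{4n}/8},$$
which gives
$$n\log(\rho^{-4})\ge\log\frac{M-2}{16\delta}.\tag{6}$$

(i) Choose coordinates in which $\theta_j=e_j$. Let $\mathbf 1$ be the all-ones vector and $z$ a unit vector orthogonal to it. The unit vectors
$$\theta_\pm^*=\frac{\sqrt3}2z\pm\frac{\mathbf 1}{2\sqrt d}$$
are at distance $1$. Write $x=x_\perp+g\mathbf 1/\sqrt d$ with $x_\perp\perp\mathbf 1$. The residuals of one sample on the $d$ models form the vector
$$y\mathbf 1-x=\Big(\tfrac{\sqrt3}2\langle z,x_\perp\rangle+\xi\Big)\mathbf 1-x_\perp,\qquad\xi=\Big(\pm\tfrac12-\tfrac1{\sqrt d}\Big)g+\epsilon .$$

So we may take $(x_\perp,\xi)$ as the observation. Its two parts are independent, and $x_\perp$ has the same law in both clusters. The variable $\xi$ is a centered Gaussian of variance $V_\pm=\frac14\mp\frac1{\sqrt d}+\frac1d+\sigma^2$. A Gaussian integral gives
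$$\rho^4=\frac{4V_+V_-}{(V_++V_-)^2}=1-\Big(\frac{V_--V_+}{V_++V_-}\Big)^2\ge1-\frac{16}d\ge e^{-32/d}.$$
Substitute this into (6).

(ii) Take the sample $(x,y)$ itself as the observation. Integrating first over $y$ gives
$$\rho=\mathbb E\exp\Big(-\frac{\langle\theta_1^*-\theta_2^*,x\rangle^2}{8\sigma^2}\Big)=\Big(1+\frac{\|\theta_1^*-\theta_2^*\|^2}{4\sigma^2}\Big)^{-1/2}.\tag{7}$$
Substitute this into (6). ∎

#### Convergence

**Lemma 8.** *Let $\eta$ and $\tau$ be as in Theorem 4. Let $\theta^+$ be the result of one gradient step from a fixed model $\theta$ on the pooled data of cluster $k$. With probability at least $1-2\delta/(Kd)$,*
$$\|\theta^+-\theta_k^*\|\le\frac\Delta9\|\theta-\theta_k^*\|+3\sigma\tau.$$

*Proof.* Let $G$ hold the $s=n_km_k$ pooled samples, and put $w=(\theta_k^*-\theta,\sigma)$. If $\Pi$ deletes the last coordinate, then
$$\theta^+-\theta_k^*=(1-2\eta)(\theta-\theta_k^*)+2\eta\,\Pi\,(G^\top G/s-I)w .$$

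We may assume $w\ne0$. In an orthonormal basis whose first vector is $w/\|w\|$,
$$(G^\top G/s-I)w=\|w\|\,\big(\chi^2-1,\ \chi g/\sqrt s\big),\qquad\chi=R(w/\|w\|).$$
Conditioning on $Gw$ shows that $g\sim\mathcal N(0,I_d)$.

Apply Lemma 6 to $\chi$ and (1) to $\|g\|-\sqrt d$, each with $p=\delta/(Kd)$. Outside the two failure events, $|\chi-1|\le\tau$ and $\|g\|\le\tau\sqrt s$. The last displayed vector then has norm at most
$$\tau\|w\|\sqrt{(2+\tau)^2+(1+\tau)^2}\le3\tau\big(\|\theta-\theta_k^*\|+\sigma\big).$$
Finally, $0\le1-2\eta\le\Delta/12$ and $\Delta/12+3\tau\le\Delta/9$. ∎

**Proof of Theorem 4.** In each round, condition on the past, so that the models are fixed and the data are fresh. Suppose the current collection is orthonormal or proximal. Outside an event of probability $4\delta$, the following hold:

- The clustering is correct.
- The bound of Lemma 8 holds for all of the at most $Kd$ pairs of a true cluster and a current model. It thus covers whichever matching the data select.
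- If the collection is proximal, (5) holds for every client. Here we use that each of the bounds on $n$ implies $n\ge36L$.

In the first round, give the name $\theta_k$ to the model matched to cluster $k$. It is within distance $2$ of $\theta_k^*$. A step from any such model ends within $2\Delta/9+3\sigma\tau\le\Delta/4$ of $\theta_k^*$, so the new collection is proximal.

In a proximal round, (5) says that every client has its strictly smallest loss on its own cluster's model. The minimum-cost matching therefore gives $\theta_k$ to cluster $k$, and the collection stays proximal. By induction, with probability at least $1-4T\delta$,
$$\|\theta_k^{(T)}-\theta_k^*\|\le2\Big(\frac\Delta9\Big)^T+\frac{3\sigma\tau}{1-2/9}\le\frac\Delta{4^T}+4\sigma\tau.\qquad∎$$

**Remark 9 (independent random models).** [B] also proposes starting from $d$ independent uniform unit vectors. Theorem 1 with farthest-first seeding extends to them if $n$ is doubled and $K^2e^{-d/24}$ is added to the failure probability.

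Indeed, orthogonality entered that proof only in the summation leading to (3). For a unit vector $z$, the variables $Y_j=\langle\theta_j,z\rangle^2$ have mean $1/d$ and second moment at most $3/d^2$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and taking $t=d/6$,
$$\mathbb P\Big[\sum_jY_j\le\tfrac12\Big]\le e^{t/2}\Big(1-\frac td+\frac{3t^2}{2d^2}\Big)^d\le e^{-d/24}.$$
Outside these events, one for each pair of clusters, the separation shrinks by at most a factor $\sqrt2$. Doubling $n$ shrinks the radius by the same factor.

**Remark 10 (the noise term).** Fix $\sigma>0$, $C>1$ and the sample sizes. No algorithm guarantees error $\Delta C^{-T}$ with high probability as $T\to\infty$.

To see this, rotate all the optimal models in a plane containing $\theta_1^*$, so that $\theta_1^*$ moves by $h=3\Delta C^{-T}$. No model moves farther. By (7), the laws of all $T$ rounds of data in the two instances have affinity at least
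$$\big(1+h^2/(4\sigma^2)\big)^{-T\sum_kn_km_k/2}\longrightarrow1.$$
Their total variation distance therefore tends to zero. For large $T$, no list of $K$ models meets the error bound in both instances. In one of them, the success probability is at most $1/2+o(1)$.

### A.3 Comparison with the original analysis

Three steps in [B] account for the difference between its hypothesis and ours.

1. Its Lemma A.4 passes from a bound on each squared coordinate to the same bound on their sum. This omits a factor $N$.
2. The proof of its Theorem A.9 discards a radius of order $\log(NM/\delta)/\sqrt n$, which does not decrease with $M$. Keeping that radius requires $n\gtrsim\log^2(NM/\delta)/\Delta^2$. This is the tacit condition mentioned in Section 1.
3. Its proximity inequality has the cluster sizes in the denominators. Definition 2.1 of Kumar and Kannan (2010) uses their square roots.

We do not need that proximity inequality, but the form printed in [B] follows from the proof of Theorem 1. Let $X$ be the matrix whose rows are the SLVs minus their population centers. On the event in that proof, an SLV $a$ of cluster $k$ satisfies $\|a-c_l\|-\|a-c_k\|>\Delta/5$ for all $l\ne k$, and $\|X\|\le\|X\|_F\le\sqrt{28MNL/n}$. With balanced clusters and $N\le d$, as in [B], every constant $c'$ gives
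$$\Big(\frac{c'K}{m_k}+\frac{c'K}{m_l}\Big)\|X\|=O\Bigg(\sqrt{\frac{dK^4L}{nM}}\Bigg).$$
This is below $\Delta/5$ once $nM\gg dK^4L/\Delta^2$.
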